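# The Complexity of Scoring and Finding Bayes Networks from Incomplete Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the complexity of exact Bayesian structure learning from a database with missing entries. For the K2 score, and for the BDeu score with any fixed rational equivalent sample size, comparing the marginal likelihood of a given network with a threshold is PP-complete. Deciding whether some network reaches the threshold is NP$^{\rm PP}$-complete. The second result holds for unrestricted networks and for every positive bound on the number of parents. In particular it holds for forests, which can be learned from complete data in polynomial time. Both lower bounds apply when one four-valued variable has missing entries and all other variables are binary and fully observed. This confirms, for these scores, a suggestion of Goldsmith, Littman, and Mundhenk.

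## 1 INTRODUCTION

A standard way to learn a Bayes network is to score each candidate graph by the probability it gives the data, with the parameters integrated out, and to search for a graph that scores well (Buntine 1991; Cooper & Herskovits 1992; Heckerman, Geiger, & Chickering 1995). When entries are missing, this *marginal likelihood* is a sum over all ways of filling them in. Practical methods approximate the sum (Chickering & Heckerman 1996) and search locally (Friedman 1998).

Goldsmith, Littman, and Mundhenk (1997) met a similar combination of search and summation in probabilistic planning. They proved that evaluating an acyclic plan in a succinct domain is PP-complete, and that deciding whether a good small one exists is NP$^{\rm PP}$-complete. These bounds are tight, so the remaining question is how far they extend. The authors suggested that NP$^{\rm PP}$ might also describe the construction of Bayes networks from data. We prove that it does when the data are incomplete.

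To our knowledge, earlier lower bounds for structure search stop at NP. With complete data, search under the general BDe score is NP-complete when two parents are allowed (Chickering 1996), and learning remains NP-hard in the large-sample limit (Chickering, Meek, & Heckerman 2003). With one parent it takes polynomial time (Heckerman, Geiger, & Chickering 1995). The closest result for incomplete data is due to Adel and de Campos (2017), who maximize over the missing values instead of summing and obtain an NP-complete problem.

NP$^{\rm PP}$-completeness is known for inference problems such as MAP (Park & Darwiche 2004). There, a reduction can write a formula directly into the network and its probability tables. A reduction to learning supplies only data, and the learner may choose any graph. Our proof therefore has two parts. The first encodes a formula in the correlations that integrating out the parameters creates between *cases*. The second shows that a block of almost exactly independent cases makes every unintended parent set unprofitable, however large that set is.

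### 1.1 SCORING NETWORKS

A *database* is a table with $N$ rows, called *cases*, and one column for each variable. Each variable has an explicitly listed finite set of values. A *completion* $z$ assigns a value to every missing entry. A *network* $G$ is a directed acyclic graph on the variables.

Suppose $Y$ has $r$ values and its parent set $\Pi$ has $Q$ joint values. Fix a rational $\alpha>0$. We consider two choices of Dirichlet hyperparameter:

- the *constant* prior, $a(r,Q)=\alpha$, which gives the K2 score when $\alpha=1$;
- the *BDeu* prior, $a(r,Q)=\alpha/(rQ)$.

In a completed database, the values of $\Pi$ divide the cases into *cells*. A cell in which $Y$ takes its values $c_1,\dots,c_r$ times contributes
$$B_a(c_1,\dots,c_r)=\frac{(a)_{c_1}\cdots(a)_{c_r}}{(ra)_c},$$
where $a=a(r,Q)$, $c=\sum_i c_i$, and $(a)_c=a(a+1)\cdots(a+c-1)$. The *local score* $s(Y\mid\Pi;z)$ is the product of these contributions. The *score* of $G$ is
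$$S(G)=\sum_z\prod_Y s(Y\mid\Pi_Y;z).$$

We use three standard facts. First, a local score can be computed by inserting the cases one at a time, in any order. Inserting a case with value $i$ multiplies the score by the *predictive factor*
$$\frac{a+c_i}{ra+c}\le 1, \tag{1}$$
where the counts refer to the cases already in its cell.

Second, $B_a$ is an average of likelihoods, so it is at most $\mathrm{ML}(c_1,\dots,c_r)=\prod_i(c_i/c)^{c_i}$.

Third, write $\asymp$ for equality up to positive constant factors. Stirling's formula gives $\Gamma(x+b)\asymp x^{x+b-1/2}e^{-x}$ for $x\ge1$ and $0<b\le4\alpha$, and $\Gamma(b)\asymp1/b$ in the same range. Hence, for $x\ge y\ge1$ and $0<a\le\alpha$,
$$B_a(x,y)\asymp a\,\mathrm{ML}(x,y)\,y^{-1/2}(y/x)^a,\qquad B_a(x,x,0,0)\asymp a\,4^{-x}x^{-1/2-2a}. \tag{2}$$
The constants in (2) depend only on $\alpha$. This matters because the BDeu hyperparameter can be exponentially small.

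### 1.2 EXAMPLE DATABASE

Take two binary variables, **rain** and **wet**, and the cases $(0,0)$, $(1,1)$, $(?,1)$, $(?,1)$. Under K2, the local score of **wet** without parents is $1/20$.

An arc from **rain** to **wet** multiplies this by $5/2$ if both missing entries are 1, by $10/9$ if they differ, and by $5/6$ if both are 0. In total, it raises the score from $9/1080$ to $13/1080$. Since an arc can help under one completion and hurt under another, a choice of arcs also selects which completions dominate the sum.

### 1.3 TYPES OF NETWORKS

A *star* is a network in which every arc leaves the first variable. It is a naive Bayes model in which some features may be left unattached. A *forest* gives each variable at most one parent.

A class of networks is *admissible* if it contains all stars and can be recognized in polynomial time. Examples are forests, polytrees, networks with a fixed positive bound on the number of parents, networks consistent with the column order, and all networks.

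### 1.4 DECISION PROBLEMS

The *network-evaluation* problem takes a database, a network $G$, and a rational $\theta$ in binary, and asks whether $S(G)\ge\theta$. The *network-existence* problem for a class takes a database and $\theta$, and asks whether some $G$ in the class has $S(G)\ge\theta$. The type of prior and the value of $\alpha$ are fixed, and all our results hold for each such choice.

### 1.5 COMPLEXITY BACKGROUND

We follow Papadimitriou (1994) and use polynomial-time many-one reductions. Comparing a #P function with a given integer is in PP.

For a Boolean formula $\phi(\xi,\eta)$, let $\#\phi(\xi)$ be the number of assignments to $\eta$ that satisfy it under $\xi$. Given $\phi$ and an integer $\tau$, it is NP$^{\rm PP}$-hard to decide whether $\max_\xi\#\phi(\xi)\ge\tau$, since this includes E-MAJSAT (Littman, Goldsmith, & Mundhenk 1998). With no variables $\xi$, the problem includes MAJSAT and is PP-hard.

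### 1.6 SUMMARY OF RESULTS

Table 1 compares our results with the complete-data case. In all our hard instances, the first variable has four values and the others are binary and fully observed.

Table 1: Complexity for each fixed constant or BDeu prior.

| problem | complete data | incomplete data | proved in |
|---|---|---|---|
| evaluation | in P | PP-complete | Section 2 |
| existence, stars | in P | NP$^{\rm PP}$-complete | Section 2 |
| existence, forests | in P | NP$^{\rm PP}$-complete | Section 3 |
| existence, any admissible class | in NP | NP$^{\rm PP}$-complete | Section 3 |

## 2 STARS

We build one database from $\phi$ and use it for every result. Fix an integer $k\ge100(\alpha+1/\alpha)$, so that $k\ge200$ and $k\ge100\alpha$. From now on, hidden constants may depend on $\alpha$ and $k$.

**Encoding the formula.** We adapt the classical reductions from not-all-equal satisfiability to maximum cut and bisection (Garey, Johnson, & Stockmeyer 1976; Papadimitriou 1994).

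Write $\phi$ as a circuit with one wire for each variable and each gate. Every wire has two literals, $e$ and $\bar e$. Each gate is the NAND of literals of two different earlier wires, and the output is a literal $o$. Formulas that simplify to a constant or have fewer than two variables are handled directly. Add a reference wire and call one of its literals $\bot$. Let $n$ be the number of literals. By adding unused gates, we may assume that $n$ exceeds any required constant.

Form the following *groups* of literals:

- $\{e,\bar e\}$ for every wire, and $\{o,\bot\}$;
- $\{e,e',g\}$, $\{e,g,\bot\}$, and $\{e',g,\bot\}$ for every gate $g=\mathrm{NAND}(e,e')$.

A map $z$ from literals to $\{+,-\}$ is *valid* if both signs occur in every group. Read $e$ as true when $z_e\ne z_\bot$. Validity then says exactly that the gates are computed correctly and the output is true.

The *choice wires* are the reference wire and the wires of $\xi$. Let $\ell$ be their number. A *choice* $\sigma$ gives opposite signs to the two literals of each choice wire. It determines an assignment $\xi(\sigma)$, and every assignment arises in this way. Exactly $\#\phi(\xi(\sigma))$ valid maps extend $\sigma$.

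Let $t$ be the number of gates, and let $J(e,e')\le3t+2\le2n$ count the groups containing both $e$ and $e'$. Put
$$\mathrm{cost}(z)=\sum_{\{e,e'\}:\ z_e=z_{e'}}J(e,e').$$
A triple contributes 1 if it has both signs and 3 otherwise. Thus $\mathrm{cost}(z)\ge3t$, with equality exactly when $z$ is valid.

**The database.** The first variable is the *label* $H$, with values $0,1,+,-$. The other $M$ variables are binary *features*. Define
$$a_0=a(2,1),\qquad a_1=a(2,4),\qquad \kappa=\tfrac{k-1}{2}+2a_1-a_0,$$
$$u=\lceil\kappa\rceil,\qquad v=\lceil\kappa/2\rceil+2,\qquad q=n^{2k}.$$
Note that $k/2-\alpha-1\le\kappa\le k/2+2\alpha$. Lemma 2.2 will fix an integer $V\in[n^2,n^{12}]$.

The *foreground* has $2V+n\le3V$ cases. There are $V$ *anchors* labeled $+$, there are $V$ anchors labeled $-$, and there is one case for each literal. The labels of the literal cases are the only missing entries. Table 2 lists the features and the foreground cases in which they equal 1.

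Table 2: The features.

| kind | made for each | copies | literal cases | $+$ anchors | $-$ anchors |
|---|---|---|---|---|---|
| balancer | literal $e$ | $n^{19}$ | $e$ | first $v$ | first $v$ |
| coupler | pair $\{e,e'\}$ | $n^3(2n-J(e,e'))$ | $e,e'$ | first $v$ | first $v$ |
| selector | literal $e$ of a choice wire | $n$ | $e$ | first $u$ | none |

There are at most $n^2$ selectors and $n^6$ couplers, and $M\le n^{21}$. In particular, $M^2\le q$. Each feature has at most
$$w^*=k/2+2\alpha+8$$
ones in the foreground.

The remaining cases form the *background*. For each label $h\in\{0,1\}$ and each set $T$ of at most $k$ features, it contains $q^{k-|T|}$ cases with label $h$ in which exactly the features in $T$ equal 1. Copies of a feature therefore agree on the foreground but not on the background.

All background counts have the form $A(m,j)=\sum_{i=0}^j\binom mi q^{j-i}$ with $m\le M$, where $A(m,-1)=0$. For $j\ge0$,
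$$q^j\le A(m,j)\le q^j(1+2M/q),\qquad A(m,j)=qA(m,j-1)+\binom mj. \tag{3}$$
The database has $O(q^k)$ cases, which is polynomial in $n$.

A completion is *balanced* if it gives $n/2$ literals the label $+$ and the rest the label $-$. Every valid completion is balanced. Define the *gain* of attaching a feature $X$ to $H$ by
$$R_X(z)=\frac{s(X\mid H;z)}{s(X\mid\emptyset)}.$$

**Lemma 2.1** *Let $n^2\le V\le n^{12}$. If $X$ has $j$ ones among the cases labeled $+$ or $-$ under $z$, then*
$$R_X(z)\asymp q^{\,j-\kappa}\,V^{-j-2a_1}.$$
*In particular, $|\log R_X(z)|=O(\log n)$. Moreover, $R_X(z)\ge1$ for every balancer and coupler and every $z$.*

**Proof** Insert the background first. For each of its two labels, $X$ has $x=A(M-1,k)$ zeros and $y=A(M-1,k-1)$ ones. Since $\mathrm{ML}(2x,2y)=\mathrm{ML}(x,y)^2$, equation (2) gives
$$B_{a_1}(x,y)^2/B_{a_0}(2x,2y)\asymp q^{-\kappa}.$$

Now insert the foreground, in which $X$ has $w\le w^*$ ones. In a cell that contains background cases, each one has predictive factor $\asymp1/q$. The zeros together contribute $\asymp1$, because there are at most $3V\le q$ of them and each has factor $1-O(1/q)$. These cells thus contribute $\asymp q^{-w}$ without a parent and $\asymp q^{-(w-j)}$ with parent $H$.

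Each of the cells labeled $+$ and $-$ has between $V$ and $2V$ cases. If it has $i$ ones, it contributes $\asymp V^{-i-a_1}$. Multiplying proves the estimate.

For a balancer or coupler, $\kappa+4\le j\le w^*$. Since $V\le q^{6/k}$, the estimate is at least $q^E$ with
$$E=4-6(w^*+2\alpha)/k\ge 1/2. \qquad∎$$

For balanced $z$, the gain of a selector for $e$ depends only on $z_e$. Call the two values $r_+$ and $r_-$. They are the same for all selectors.

**Lemma 2.2** *In polynomial time we can find $V\in[n^2,n^{12}]$ such that $r_-\le1/2$ and $r_+\ge2$.*

**Proof** The two sign cells both have $h=V+n/2$ cases. From the definition of $B_{a_1}$,
$$\frac{r_+}{r_-}=\frac{a_1+u}{a_1+h-u-1}\cdot\frac{a_1+h-1}{a_1}\ge\frac{a_1+u}{a_1}\ge8.$$

Apply Lemma 2.1 with $j=u+1$. Then $1\le j-\kappa<2$ and $0.49k\le j+2a_1\le0.55k$. At $V=n^2=q^{1/k}$ we get $r_-=\Omega(q^{0.45})$. At $V=n^{12}=q^{6/k}$ we get $r_-=O(q^{-0.94})$.

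Increasing $V$ by one adds a zero to each sign cell. This multiplies $s(X\mid H;z)$ by $1-O(1/V)$ and does not increase $s(X\mid\emptyset)$, so $r_-$ falls by a factor of at most 2. Compute $r_-$ exactly for each $V$, and take the first $V$ with $r_-\le1/2$. Then $r_->1/4$, and hence $r_+\ge2$. ∎

Fix this $V$, and put
$$W(z)=s(H\mid\emptyset;z)\prod_X s(X\mid\emptyset)\prod_{X\text{ a balancer or coupler}}R_X(z).$$

**Lemma 2.3** *In polynomial time we can compute a rational $W^*>0$ such that $W(z)=W^*$ for every valid completion and $W(z)\le W^*e^{-\Omega(n^3)}$ for every other completion.*

**Proof** Put $p=a_1+v$ and $U=2a_1+V$. Consider a balancer or coupler with parent $H$, after the background and anchors have been inserted. Adding $m$ literal cases, $i$ of them ones, to either sign cell contributes
$$f(m,i)=(p)_i\,(U-p)_{m-i}/(U)_m.$$

*Balanced completions.* The local scores of $H$ and of the balancers are the same for all balanced $z$. The score of a coupler is larger when its two literals have the same sign, by the factor
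$$\lambda=\frac{f(n/2,2)\,f(n/2,0)}{f(n/2,1)^2}=\frac{p+1}{p}\cdot\frac{U-p+n/2-1}{U-p+n/2-2}\ge1+\frac1p.$$
Every balanced $z$ has the same number of equal-sign pairs. The multiplicities in Table 2 therefore give
$$W(z)=W^*\lambda^{-n^3(\mathrm{cost}(z)-3t)}$$
for a constant $W^*$, which can be computed from any one balanced completion. This proves the lemma for balanced $z$.

*Other completions.* Take one balancer for each literal. Let $\Phi(z)$ be the product of the predictive factors of the literal cases in these $n$ columns. A sign cell that receives $m$ literal cases contributes
$$F(m)=f(m,0)^n\left(\frac{p}{U-p+m-1}\right)^m.$$
A literal case labeled 0 or 1 has a one in its own balancer. By (1) and (3), that entry has predictive factor at most $2/q$. So if $m_+$ and $m_-$ literals receive the two signs, then
$$\Phi(z)\le F(m_+)\,F(m_-)\,(2/q)^{\,n-m_+-m_-}, \tag{4}$$
with equality when $m_++m_-=n$.

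Let $\psi(m)=\log(F(m+1)/F(m))$. Explicitly,
$$\psi(m)=n\log\Big(1-\frac p{U+m}\Big)+\log\frac p{U-p+m}+m\log\Big(1-\frac1{U-p+m}\Big).$$
For real $m\in[0,n]$, this expression satisfies
$$\psi(m)=\log(p/V)+O(n/V),\qquad \psi'(m)=-2/V+O(n/V^2)\le-1/V.$$
The first estimate gives $F(m+1)/F(m)\ge4/q$. Hence changing a label from 0 or 1 to $+$ at least doubles the right side of (4). The second gives
$$F(m)F(n-m)\le e^{-1/V}F(n/2)^2\qquad\text{for } m\ne n/2.$$
Together these show that $\Phi(z)\le e^{-1/V}F(n/2)^2$ whenever $z$ is not balanced.

Compare such a $z$ with a balanced $z_0$. The balancers lose a factor of at least $\exp(n^{19}/V)\ge\exp(n^7)$. By Lemma 2.1, the couplers recover at most $\exp(O(n^6\log n))$. By (1), the score of $H$ recovers at most $\exp(O(n\log n))$. Thus $W(z)\le e^{-n^7/2}W(z_0)\le e^{-n^7/2}W^*$. ∎

Let $K=W^*r_+^{\,n\ell}$. For a choice $\sigma$, let $G_\sigma$ be the star that attaches all balancers, all couplers, and the selectors of those literals to which $\sigma$ gives the sign $+$.

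**Lemma 2.4** *Every choice $\sigma$ satisfies $S(G_\sigma)\ge K\,\#\phi(\xi(\sigma))$. Every star $G$ satisfies $S(G)\le K\big(\max_\xi\#\phi(\xi)+\tfrac12\big)$.*

**Proof** Each valid extension of $\sigma$ contributes exactly $K$ to $S(G_\sigma)$. This proves the first claim.

For the second, Lemma 2.1 lets us assume that $G$ attaches all balancers and couplers. A completion then contributes $W(z)$ times the gains of the attached selectors. The product of these gains is at most $\exp(O(n^2\log n))$. There are $4^n$ completions and $K\ge W^*$, so by Lemma 2.3 the invalid ones contribute at most $K/4$ in total.

Consider a choice wire, and suppose $G$ attaches $i$ selectors of $e$ and $i'$ selectors of $\bar e$. On a valid completion, their combined gain divided by $r_+^n$ is
$$r_+^{\,i-n}r_-^{\,i'}\ \text{ if }z_e=+,\qquad r_+^{\,i'-n}r_-^{\,i}\ \text{ if }z_e=-.$$
Both numbers are at most 1, and their product is at most $4^{-n}$. So the smaller is at most $2^{-n}$.

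Let $\sigma$ take the larger alternative on every choice wire, breaking ties arbitrarily. A valid completion contributes at most $K$ if it extends $\sigma$, and at most $2^{-n}K$ otherwise. There are at most $2^{n/2}$ valid completions, so those of the second kind contribute at most $K/4$ in total. ∎

**Theorem 2.1** *The network-evaluation problem is PP-complete. It is PP-hard even for stars.*

**Proof** For hardness, take a formula with no variables $\xi$, and either choice $\sigma$. By Lemma 2.4, $S(G_\sigma)\ge K\tau$ exactly when $\phi$ has at least $\tau$ satisfying assignments.

For membership, take any database and network. Write the hyperparameter of an $r$-valued variable as a ratio of positive integers $\mu/\nu$. Its local score is a product of $N$ factors of the form (1), so multiplying it by $\prod_{c=0}^{N-1}(r\mu+\nu c)^N$ gives an integer. Let $\Delta$ be the product of these multipliers over all variables. It has polynomial length and does not depend on the completion.

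Then $\Delta S(G)$ is a sum, over completions, of polynomial-time computable nonnegative integers. It is therefore a #P function, and we compare it with $\lceil\Delta\theta\rceil$. ∎

**Theorem 2.2** *The network-existence problem for stars is NP$^{\rm PP}$-complete.*

**Proof** For membership, guess a star and apply Theorem 2.1. For hardness, Lemma 2.4 shows that some star has score at least $K\tau$ exactly when $\max_\xi\#\phi(\xi)\ge\tau$. ∎

## 3 FORESTS AND UNRESTRICTED NETWORKS

We now show that no network beats the best star on the database of Section 2. The argument uses the familiar penalty of one square root of the sample size for each parameter (Schwarz 1978). Parent sets may be arbitrarily large while the sample is only polynomial, so we need a form of this penalty that is uniform over parent sets.

**Lemma 3.1** *Let $X$ be a feature, and let $\Pi$ be a parent set for $X$ that contains another feature. Then $s(X\mid\Pi;z)\le s(X\mid\emptyset)$ for every completion $z$.*

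**Proof** Put $\rho=1/(q+1)$. Let $\Lambda$ be the probability of the background column of $X$ when its entries are independent and equal 1 with probability $\rho$. Let $w\le w^*$ be the number of foreground ones of $X$. The maximum likelihood of the background column is at least $\Lambda$. So (2) and the foreground estimate in Lemma 2.1 give
$$s(X\mid\emptyset)\ge\Lambda\,q^{-k/2-\alpha-w}, \tag{5}$$
where a factor $q^{1/2}$ absorbs the constants.

Suppose $\Pi$ contains $d\ge1$ features, and insert the background first. A cell that meets the background is specified by the set $T$ of parent features equal to 1, together with a label if $H\in\Pi$. Put $j=k-|T|\ge0$ and $m=M-d-1$. The counts in the cell are $(x,y)$ if $H\in\Pi$ and $(2x,2y)$ otherwise, where $x=A(m,j)$ and $y=A(m,j-1)$.

Relative entropy is at most the chi-squared divergence, so
$$\log\frac{\mathrm{ML}(x,y)}{(1-\rho)^x\rho^y}\le\frac{(x-qy)^2}{q(x+y)}\le\frac{M^{2j}}{q^{j+1}}\le\frac1q.$$
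The last two steps use (3) and $M^2\le q$. Thus the maximum likelihood of each cell exceeds its share of $\Lambda$ by a factor of at most $e^{2/q}$.

Call a background cell *heavy* if $|T|\le k-2$. By (2), a heavy cell scores at most $Cq^{-(k-1-|T|)/2}$ times its maximum likelihood, where $C$ depends only on $\alpha$.

Every background cell is obtained from a heavy one by adding at most two features to $T$. Hence there are at most $M^2\le q$ background cells for each heavy cell, and their factors $e^{2/q}$ amount to at most $e^2$ for each heavy cell. Since $Ce^2\le q^{1/2}$, the background contributes at most
$$\Lambda\prod_{\text{heavy cells}}q^{-(k-2-|T|)/2}. \tag{6}$$
Every factor in the product is at most 1.

Suppose $\Pi$ is a single feature. Then (6) equals $\Lambda q^{-k+5/2}$. In both cells, a foreground one has predictive factor at most $2/q$, so the foreground contributes at most $q^{1/2-w}$. The ratio to the bound (5) is at most $q^{-k/2+\alpha+3}<1$.

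Otherwise $|\Pi|\ge2$, and at least three background cells have $|T|\le1$. Then (6) is at most $\Lambda q^{-3(k-3)/2}$, and the foreground contributes at most 1. The ratio to (5) is at most $q^{-k/2+3\alpha+13}<1$. ∎

It remains to control the parents of $H$. This is the purpose of having two background labels: under BDeu, cells in which $H$ is constant would carry too small a penalty.

**Lemma 3.2** *Let $\Pi$ be a set of $d$ features, where $d\ge2$, or $d=1$ and the prior is constant. Then $s(H\mid\Pi;z)\le s(H\mid\emptyset;z)$ for every completion $z$.*

**Proof** Put $b_d=a(4,2^d)$. Both priors satisfy $2^{-d}b_0\le b_d\le b_0\le\alpha$. Let $2m$ be the size of the background, so that $m=A(M,k)$.

*The background.* Without parents it contributes at least $4^{-m}q^{-(k+1)/2-2b_0k}$, by (2).

With parents $\Pi$, the cell of a set $T\subseteq\Pi$ with $|T|\le k$ has counts $(m_T,m_T,0,0)$, where $m_T\ge q^{k-|T|}$ and $\sum_Tm_T=m$. Bound the cells with $|T|=k$ by their maximum likelihood $4^{-m_T}$. Apply (2) to the others, bounding each constant by $q^{1/2}$. The contribution is at most
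$$4^{-m}\prod_{T\subseteq\Pi,\ |T|<k}q^{-(k-1-|T|)/2\,-\,2b_d(k-|T|)}.$$

*The foreground.* Insert its cases in the same order in both scores. Suppose a case has $j$ parents equal to 1. We claim that the parents raise its predictive factor by a factor of at most $q^j(1+3M/q)$.

Without parents, the denominator in (1) is at most $2q^k(1+3M/q)$. With parents, the numerator is no larger, and if $j\le k$ the denominator is at least $2q^{k-j}$. If $j>k$, the factor with parents is at most 1, and the factor without them is at least $b_0/(3q^k)\ge q^{-j}$. This proves the claim.

The values of $j$ sum to at most $w^*d$, and $(1+3M/q)^{3V}\le2$. The foreground ratio is therefore at most $q^{w^*d+1/2}$.

*The comparison.* Put $Z=\sum_{T\subseteq\Pi}\max(k-|T|,0)$. Of the nonnegative terms $(k-1-|T|)/2$, keep only those with $|T|\le2$. Substituting the value of $w^*$ gives
$$\log_q\frac{s(H\mid\Pi;z)}{s(H\mid\emptyset;z)}\le\frac32+(2\alpha+9)d-\frac{d(d-1)(k-3)}4+2(b_0k-b_dZ).$$

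A subset of $\Pi$ has average size $d/2$, so $b_dZ\ge b_02^{-d}Z\ge b_0(k-d/2)$. The last term is thus at most $\alpha d$. For $d\ge2$, the right side is at most
$$\tfrac32+d\big(3\alpha+9-\tfrac{k-3}4\big)<0.$$

For $d=1$ and a constant prior, $Z=2k-1$ and $b_1=b_0=\alpha$. The right side is then $21/2+4\alpha-2\alpha k$, which is negative because $\alpha k\ge100(\alpha^2+1)$. ∎

**Theorem 3.1** *The network-existence problem is NP$^{\rm PP}$-complete for every admissible class. For every fixed $\varepsilon>0$, it is NP$^{\rm PP}$-hard even when at most $N^\varepsilon$ entries are missing, all of them in one four-valued variable, and all other variables are binary.*

**Proof** For membership, guess a network, check that it belongs to the class, and apply Theorem 2.1.

For hardness, take any network on the database of Section 2. We turn it into a star without lowering the contribution of any completion.

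First, delete all arcs into each feature that has another feature as a parent. Lemma 3.1 permits this. Next, delete the arcs into $H$ if Lemma 3.2 applies.

If $H$ still has a parent, then the prior is BDeu and $H$ has exactly one parent $X$. By the first step and acyclicity, $X$ has no parents. Reverse the arc. This leaves the contribution unchanged, because
$$s(X\mid\emptyset)\,s(H\mid X;z)=s(H\mid\emptyset;z)\,s(X\mid H;z).$$
Indeed, both sides are $B_{\alpha/8}$ applied to the eight joint counts of $X$ and $H$.

So some star has the largest score among all networks, and that star lies in every admissible class. The reduction of Theorem 2.2 therefore applies unchanged. It has $n$ missing entries and $N\ge n^{2k^2}$ cases, and we may take $k$ large enough that $2k^2\ge1/\varepsilon$. ∎

**Corollary 3.1** *Network existence for forests is equivalent, under polynomial-time many-one reductions, to polynomial-size acyclic plan existence in succinct probabilistic domains. Unless $\mathrm{P}^{\rm PP}=\mathrm{NP}^{\rm PP}$, no polynomial-time algorithm finds a best forest from incomplete data, even with an oracle for exact scores.*

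**Proof** The planning problem is NP$^{\rm PP}$-complete by Theorem 2.2 of Goldsmith, Littman, and Mundhenk (1997). Exact scores can be computed with a PP oracle, by binary search for the integer $\Delta S(G)$. An algorithm of the stated kind would therefore put an NP$^{\rm PP}$-complete problem in $\mathrm{P}^{\rm PP}$. ∎

## 4 CONCLUSIONS

The pattern found in probabilistic planning, PP for evaluation and NP$^{\rm PP}$ for existence, also holds for learning from incomplete data under the K2 and BDeu scores. Restricting the graph does not remove the difficulty as long as stars remain available. Restricting the number of completions to a polynomial does put existence in NP, but $N^\varepsilon$ missing entries in a single column already give the full complexity.

The result concerns exact comparison with a threshold. A relative gap of $1/\mathrm{poly}$ would put the problem in the polynomial hierarchy by approximate counting (Stockmeyer 1985), so the lower bound cannot extend to such gaps unless the hierarchy collapses. The reduction also produces databases whose size is a polynomial of high degree.

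Three cases are not settled here: a variable that is never observed, databases in which every variable is binary, and scores such as BIC that maximize over the parameters instead of integrating.
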